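# Neural graphical models from long and irregular lags: optimal recovery in high dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellot, Branson and van der Schaar gave a consistency guarantee for learning the graph of a stochastic differential equation with an analytic neural drift from irregular samples. It holds in fixed dimension, under a Gaussian observation model, at a rate governed by an unknown Łojasiewicz exponent. We prove a finite-sample guarantee for the diffusion itself. For a stable system of $d$ processes with bounded in-degree, a tuning-free estimator reports no false edge and finds every edge of strength above $C\sqrt{\log(d)/N}$, where $N$ is an effective sample size determined by the observation times. With bounded activations, the observations need never be close in time: for any non-lattice renewal scheme, $N$ is proportional to the number of samples. Sampling with intensity at least $\lambda$ on $[0,T]$ gives $N\gtrsim T\min(1,\lambda^2)$. Both rates are minimax optimal. We assume no reversibility, stationarity, incoherence or bound on the mixing time. The main tool is analyticity of the semigroup in time, with constants independent of $d$.

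## 1 Introduction

We study how many irregularly timed observations are needed to learn which variables drive which in the system
$$dX_t=f(X_t)\,dt+dW_t,\qquad X_t\in\mathbb R^d. \tag{1}$$
Here $W$ is a standard Brownian motion independent of $X_0$, and each $f_j$ is a neural network. The graph $G(f)$ has an edge $k\to j$ when $f_j$ depends on $x_k$.

Bellot et al. (2022, Lemmas 3–5) prove that an adaptive group lasso recovers this graph for fixed $d$. They assume that the observations are jointly Gaussian around the solution of $\dot x=f(x)$. Their detection threshold is the $1/\nu$-th power of the statistical error, for an unknown exponent $\nu$ on which the tuning also depends. Three obstacles stand between that result and a sharp one.

- The solution of (1) is in general neither Gaussian nor centred on the solution of the ordinary differential equation. In the examples behind Theorem 2 its mean is zero at all times, whatever the graph.
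- Over a long gap, a variable is influenced by all its ancestors. Increments no longer approximate the drift, so the semigroup must be inverted, with constants that do not deteriorate with $d$.
- Network weights are not identifiable. Passing through them is what introduces $\nu$.

**Contributions.** Theorem 1 gives the threshold $\sqrt{\log(d)/N}$ for arbitrary observation times. It removes the Gaussian model, the exponent $\nu$ and the restriction to fixed $d$. Its main feature is that $N$ does not require short lags. Two lags, however long, suffice if they differ by a small amount $h$ that does not depend on their length. Consequently, for bounded activations and any non-lattice law of the gaps, $O(\beta^{-2}\log d)$ samples recover a graph whose edges have strength at least $\beta$. Theorem 2 shows that this order is optimal, and also determines the optimal dependence on the sampling intensity.

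Our estimator differs from the adaptive group lasso. The guarantees are statistical, and we do not give an efficient algorithm.

## 2 Related work

Support recovery for linear diffusions was studied by Bento et al. (2010) and Bento and Ibrahimi (2013). For drifts linear in their parameters, Marushkevych et al. (2025) prove sign consistency of the adaptive lasso from a continuous stationary record, under an adaptive irrepresentable condition. Amorino et al. (2024) treat discrete samples, with an error that vanishes only as the step does. Chen et al. (2026) recover a graph in the noise coefficient under incoherence.

For neural drifts, Bellot et al. (2022) build on Dinh and Ho (2020), and Wang et al. (2024) study identifiability and consistency in the limit of infinite data. Recent guarantees for other dynamics use either the full record of updates (Shen et al., 2026; Tirukkonda and Dasarathy, 2026) or prepared states and short evolution times (Arad et al., 2026).

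Long lags have been handled spectrally for reversible diffusions in fixed dimension (Gobet et al., 2004; Nickl, 2024). Without reversibility, a single lag can fail to identify even a linear system (Yue et al., 2016). That irregular sampling removes such aliasing is a classical idea (Shapiro and Silverman, 1960), and Duffie and Glynn (2004) estimate Markov processes sampled at random times. We know of no earlier $\log d$ guarantee for nonlinear, non-reversible diffusions observed only at long lags.

Several ingredients are borrowed. We match conditional characteristic functions (Singleton, 2001), constrain the largest residual (Candès and Tao, 2007), and intersect the accepted models (Peters et al., 2016). Lemma 1 adapts the Bautin ideal method (Françoise and Yomdin, 1997). Lemma 2 uses an expansion in growing clusters, a familiar device for infinite systems (Robinson, 1968; Dereudre and Rœlly, 2005).

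## 3 Graphical modelling from irregular lags

**Definition 1** (Sparse neural dynamic structural model). *An architecture consists of an integer $s$ and a feed-forward network $F(\theta,\cdot):\mathbb R^s\to\mathbb R$ with at least one hidden layer, an affine output, and weights and biases $\theta$ in a compact box $\Theta$. The activation $\sigma$ is real analytic, and each of its derivatives of order at least one is bounded. The class $\mathcal F_d$ consists of the fields with $f_j(x)=F(\theta_j,x_{k_1},\dots,x_{k_s})$, where $\theta_j\in\Theta$ and the input indices are arbitrary and may depend on $j$.*

Tanh, sigmoid and arctan are bounded examples, and softplus is an unbounded one. In fixed dimension, $s=d$ imposes no sparsity. We write $P^f_t$ for the semigroup of (1) and set $\|f\|=\max_j\sup_{[-1,1]^d}|f_j|$.

**Assumption 1** (Observation process). *The state is observed at finitely many times $t_1<\dots<t_n$, which are deterministic or independent of $X$.*

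**Assumption 2** (Stability). *For some $\kappa\in(0,1)$ and each $k$, there is a function $V_k(x)\ge e^{\kappa|x_k|}$ with $\mathbb EV_k(X_0)\le1/\kappa$ and $P_t^fV_k\le e^{-\kappa t}V_k+1/\kappa$ for all $t\ge0$.*

This replaces the bounded state space of Bellot et al. and concerns only the true field. For bounded $\sigma$, it holds uniformly in $d$ if the coordinates of $X_0$ have a bounded exponential moment and $\operatorname{sign}(x_k)f_k(x)\le-c$ whenever $|x_k|\ge R$. To see this, apply the generator to $2\cosh(\epsilon x_k)$ with $\epsilon$ small. In fixed dimension, for any $\sigma$, the drift condition can be replaced by $x\cdot f(x)\le-c|x|$ outside a ball, using $\exp(\epsilon\sqrt{1+|x|^2})$.

### 3.1 Graphical presentation

The *strength* of the edge $k\to j$ is $\|\partial_kf_j\|_{L^2}$, taken under the standard Gaussian measure. Given $f,g\in\mathcal F_d$, let $\mathrm{pa}(k)$ be the union of the input sets of $f_k$ and $g_k$. The first lemma compares networks without reference to their weights.

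**Lemma 1** (Equivalence of norms). *There are $C$ and an integer $p$ with $2^p\ge4s$, depending only on the architecture, such that for all $d$, all $f,g\in\mathcal F_d$, all $k,l$ and all $x\in\mathbb R^d$,*
$$|(f_k-g_k)(x)|+|\partial_l(f_k-g_k)(x)|\le C\|f-g\|\Big(1+\max_{i\in\mathrm{pa}(k)}|x_i|\Big)^p.$$

The Appendix contains the proofs. By Lemma 1, the edge strengths of $f$ and $g$ differ by at most $C\|f-g\|$.

### 3.2 Finite-sample identifiability

For an interval $J$, let $N(J)$ be the largest number of pairs of observation times $a_i\le a_i'$ with
$$a_i'-a_i\in J,\qquad a_1\ge1,\qquad a_{i+1}\ge a_i'+1 .$$
The two times in a pair need not be consecutive observations. For each $J$, fix one largest family, using the times alone.

For an integer $q\ge1$, let $\Gamma_q=2^{-q}\mathbb Z\cap[-q,q]$ and define three finite families.

- $\mathcal J_q$ consists of the cells $[i2^{-q},(i+1)2^{-q})$ that partition $[0,q)$.
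- $\mathcal A_q$ consists of the sets that confine at most $q$ coordinates to closed intervals with endpoints in $\Gamma_q$.
- $\Phi_q$ consists of the functions $\cos(\xi\cdot x)$ and $\sin(\xi\cdot x)$, where $\xi\in\Gamma_q^d$ has at most $q$ nonzero entries.

Put $\mathcal T_q=\mathcal J_q\times\mathcal A_q\times\Phi_q$ and $L_q=\log(2^{q+3}|\mathcal T_q|/\delta)$.

**Definition 2** (Estimator). *A field $g\in\mathcal F_d$ is accepted if, for every $q$ and every $(J,A,\phi)\in\mathcal T_q$, the residual*
$$\mathcal R_{J,A,\phi}(g)=\sum_{i=1}^{N(J)}\mathbf 1_A(X_{a_i})\big(\phi(X_{a_i'})-P^g_{a_i'-a_i}\phi(X_{a_i})\big)$$
*has absolute value at most $\sqrt{2N(J)L_q}$. The graph $\hat G$ consists of the edges common to all accepted fields, and is empty if none is accepted.*

Levels with $L_q\ge2n$ impose no constraint, so there are finitely many tests. The estimator needs only the data, the architecture and $\delta$.

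To show that wrong fields are rejected, fix $f\ne g$ and a coordinate $j$ that attains $\|f-g\|$. Let $\rho(k)$ be the least number of steps from $j$ to $k$, where a step leads from $i$ to an element of $\mathrm{pa}(i)$. Set
$$\pi_j(x)=x_j,\qquad \langle x\rangle=1+\max_k2^{-\rho(k)}|x_k| .$$

**Lemma 2** (Differences survive long lags). *There is $h\in(0,1)$, depending only on the architecture, with the following property. Let $\Lambda\ge2/h$, $\tau\in[1/\Lambda,h]$ and $\ell\in[0,\Lambda]$, with $\ell=0$ if $\sigma$ is unbounded. Then some $x^*$ with $\langle x^*\rangle\le R_0$ satisfies*
$$|P^f_\ell(P^f_\tau-P^g_\tau)\pi_j(x^*)|\ge c_0\|f-g\|.$$
*The constants $c_0,R_0>0$ depend only on the architecture and $\Lambda$.*

**Lemma 3** (A local test detects the difference). *In the setting of Lemma 2, there are $t^*\in\{\ell,\ell+\tau\}$ and $\phi\in\Phi_{q_1}$, involving only coordinates with $\rho\le r_1$, such that*
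$$|(P^f_{t^*}-P^g_{t^*})\phi(x^*)|\ge c_1\|f-g\|.$$
*The constants $c_1,q_1,r_1>0$ depend only on the architecture and $\Lambda$.*

**Definition 3** (Effective sample size). *For $\Lambda\ge2/h$, let $N_\Lambda$ be the maximum of $\min\{N(I),N(I')\}$ over intervals $I,I'\subset[0,\Lambda]$ such that $\ell'-\ell\in[1/\Lambda,h]$ for all $\ell\in I$ and $\ell'\in I'$. If $\sigma$ is unbounded, we require $I=\{0\}$.*

**Theorem 1** (Finite-sample local consistency). *Fix an architecture, $\kappa$ and $\Lambda\ge2/h$. There is a constant $C$ such that the following holds for all $d\ge2$, all $\delta\in(0,1/2)$, and all $f\in\mathcal F_d$ under Assumptions 1 and 2. If $\sigma$ is unbounded, suppose also that $N_\Lambda\ge C\log^{p+1}(d/\delta)$. Put*
$$\beta_*=C\sqrt{\log(d/\delta)/N_\Lambda}.$$
*Given the observation times, with probability at least $1-\delta$:*

1. *$f$ is accepted, and every accepted $g$ satisfies $\|g-f\|\le\beta_*$.*
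2. *$\hat G\subset G(f)$, and $\hat G$ contains every edge of strength greater than $\beta_*$.*

**Remark on interpretation.** If all edges are stronger than $\beta_*$, then $\hat G=G(f)$. This is also the graph of any accepted network with the fewest edges. The estimator does not use $\Lambda$, so one may apply the theorem with the value best suited to the observation times.

### 3.3 Optimality

**Theorem 2** (Lower bound). *Take tanh networks with $s=2$, one hidden layer of width two, and parameters in $[-1,1]$. There are absolute constants $c,\beta_0,\kappa_0>0$ with the following property. Let $d\ge2$, $0<\beta\le\beta_0$ and $\delta\le1/4$, and let Assumption 1 hold. Suppose an estimator returns $G(f)$ with probability at least $1-\delta$ in every model that satisfies Assumption 2 with $\kappa=\kappa_0$ and whose edges have strength at least $\beta$. Then, with $\Delta_i=t_{i+1}-t_i$,*
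$$\mathbb E\sum_{i<n}\Delta_ie^{-c\Delta_i}\ \ge\ c\,\beta^{-2}\log(d/\delta).$$

## 4 Examples

In this section $\sigma$ is bounded, Assumptions 1 and 2 hold, and all edges have strength at least $\beta\in(0,1]$. Necessity is meant in the sense of Theorem 2.

### 4.1 Renewal sampling

**Corollary 1.** *Let the gaps be i.i.d., with a law not concentrated on $a\mathbb Z$ for any $a\ge h$. Then $\hat G=G(f)$ with probability at least $1-2\delta$ once*
$$n\ge C\beta^{-2}\log(d/\delta).$$
*Here $C$ depends on the architecture, $\kappa$ and the gap law. This order of $n$ is necessary.*

Every non-lattice law qualifies, and it need not be known. The gaps may be uniform on $[100,100.01]$, or take only the values $100$ and $100\sqrt2$. Randomness is not essential: gaps that alternate between $100$ and $100+h$ also give $N_\Lambda\asymp n$ for a suitable $\Lambda$.

### 4.2 Sampling with positive intensity

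**Corollary 2.** *Let the observation times in $[0,T]$ have conditional intensity at least $\lambda$ given their own past. Then $\hat G=G(f)$ with probability at least $1-2\delta$ once*
$$T\min(1,\lambda^2)\ge C\beta^{-2}\log(d/\delta).$$
*Here $C$ depends only on the architecture and $\kappa$. For Poisson sampling with rate $\lambda$, this condition is necessary up to the constant. For unbounded $\sigma$, it is sufficient after adding $C\log^{p+1}(d/\delta)$ to the right side.*

Thus $n$ Poisson samples on $[0,T]$ count, in the worst case, as $\min(T,n^2/T)$ samples.

Positivity of the intensity alone is not enough. For a Poisson process with intensity $\lambda(t)=(1+t)^{-2/3}$, we have $n\to\infty$ as $T\to\infty$, but the sum in Theorem 2 has expectation at most $c^{-2}\int_0^\infty\lambda(t)^2dt<\infty$. For $d=2$ that theorem uses just two models, so no estimator is consistent under both.

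## 5 Discussion

For sparse networks with bounded activations, long non-lattice gaps change only the constant in the sample complexity. Three limitations remain.

- **Constants.** Lemmas 1 and 2 use Noetherianity and compactness. The dependence on the architecture, including $s$, and on $\Lambda$ is not explicit and may be severe.
- **Computation.** Definition 2 is a non-convex feasibility problem that involves the semigroup of each candidate.
- **Remaining cases.** We do not treat a regular grid with step above $h$. For unbounded activations, we use only lags of at most $h$.

## References

- Amorino, Pina, Podolskij (2024). Sampling effects on Lasso estimation of drift functions in high-dimensional diffusion processes. arXiv:2408.08638.
- Arad, Chen, Guo, Rebentrost, Yu (2026). Near-optimal learning of local Lindbladians. arXiv:2606.20535.
- Aronson (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa* 22.
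- Bellot, Branson, van der Schaar (2022). Neural graphical modelling in continuous-time: consistency guarantees and algorithms. *ICLR*; arXiv:2105.02522.
- Bento, Ibrahimi (2013). Support recovery for the drift coefficient of high-dimensional diffusions. arXiv:1308.4077.
- Bento, Ibrahimi, Montanari (2010). Learning networks of stochastic differential equations. *NeurIPS*.
- Candès, Tao (2007). The Dantzig selector. *Ann. Statist.* 35.
- Chen, Shi, Yue (2026). Causal discovery from heteroscedastic stochastic dynamical systems under imperfect physical models. arXiv:2602.04907.
- Dereudre, Rœlly (2005). Propagation of Gibbsianness for infinite-dimensional gradient Brownian diffusions. *J. Stat. Phys.* 121.
- Dinh, Ho (2020). Consistent feature selection for analytic deep neural networks. *NeurIPS*.
- Duffie, Glynn (2004). Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica* 72.
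- Françoise, Yomdin (1997). Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.* 146.
- Frisch (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4.
- Gobet, Hoffmann, Reiß (2004). Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.* 32.
- Hairer, Mattingly (2011). Yet another look at Harris' ergodic theorem for Markov chains. *Progr. Probab.* 63.
- Malgrange (1966). *Ideals of Differentiable Functions*. Oxford University Press.
- Marushkevych, Pina, Podolskij (2025). Consistent support recovery for high-dimensional diffusions. arXiv:2501.16703.
- Nickl (2024). Consistent inference for diffusions from low frequency measurements. *Ann. Statist.* 52.
- Peters, Bühlmann, Meinshausen (2016). Causal inference by using invariant prediction. *J. R. Stat. Soc. B* 78.
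- Robinson (1968). Statistical mechanics of quantum spin systems II. *Comm. Math. Phys.* 7.
- Shapiro, Silverman (1960). Alias-free sampling of random noise. *J. SIAM* 8.
- Shen, Wu, Majid, Moitra (2026). Learning Gaussian graphical models from a Glauber trajectory without mixing. arXiv:2606.31230.
- Singleton (2001). Estimation of affine asset pricing models using the empirical characteristic function. *J. Econometrics* 102.
- Tirukkonda, Dasarathy (2026). Mixing-free and signal-optimal learning of Gaussian graphical models from Glauber dynamics. arXiv:2607.18559.
- Wang, Jennings, Gong (2024). Neural structure learning with stochastic differential equations. *ICLR*.
- Yue, Thunberg, Gonçalves (2016). Inverse problems for matrix exponential in system identification: system aliasing. arXiv:1605.06973.

# Appendix

Section A.1 proves Lemma 1, and A.2 collects estimates on the flow. Sections A.3–A.5 prove Lemmas 2 and 3 and Theorem 1. Sections A.6 and A.7 prove Theorem 2 and the corollaries. Unless stated otherwise, constants do not depend on $d$, $f$ or $g$.

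## A Proofs

### A.1 Proof of Lemma 1

We use two classical theorems.

- The ring of germs of real-analytic functions near a compact box is Noetherian (Frisch, 1967).
- For open $\Omega$, an ideal of $C^\infty(\Omega)$ generated by finitely many real-analytic functions is closed (Malgrange, 1966, Chapter VI).

Up to relabelling, the inputs of $f_k$ and $g_k$ form one of finitely many patterns. Fix one, and write $f_k-g_k=U(\vartheta,x)$ with $\vartheta\in\Theta^2$, $x\in\mathbb R^m$ and $m\le2s$. The function $U$ is real analytic on the whole space.

Take a compact box whose interior $\Omega$ contains $\Theta^2$. By Frisch's theorem, the ideal generated by $\{U(\cdot,x):x\in[-1,1]^m\}$ near this box is generated by finitely many of these functions, say $U_1,\dots,U_r$. They generate a closed ideal $\mathcal I$ of $C^\infty(\Omega)$.

Let $\mathsf T$ be a continuous functional on $C^\infty(\Omega)$ that vanishes on $\mathcal I$. It is a compactly supported distribution, so $x\mapsto\mathsf T U(\cdot,x)$ is real analytic. This function vanishes on the cube, hence everywhere. By Hahn–Banach, $U(\cdot,x)$ and $\partial_{x_l}U(\cdot,x)$ lie in $\mathcal I$ for every $x\in\mathbb R^m$.

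The map $(e_i)\mapsto\sum_ie_iU_i$ from $C^\infty(\Omega)^r$ onto $\mathcal I$ is a continuous surjection of Fréchet spaces, so it is open. The image of $\{\sup_{\Theta^2}\sum_i|e_i|<1\}$ is therefore a neighbourhood of zero. Hence there are $C$, an order $b$ and a compact $K\subset\Omega$ such that
$$|Q(\vartheta)|\le C\|Q\|_{C^b(K)}\max_i|U_i(\vartheta)|\qquad(Q\in\mathcal I,\ \vartheta\in\Theta^2).$$
Apply this to $Q=U(\cdot,x)$ and $Q=\partial_{x_l}U(\cdot,x)$. Their $C^b(K)$ norms grow polynomially in $x$, by the chain rule and the bounds on the derivatives of $\sigma$. Finally, $\max_i|U_i(\vartheta)|\le\|f-g\|$, and $p$ may be increased at will. ∎

### A.2 Estimates on the flow

Write
$$\varepsilon=\|f-g\|,\qquad u=(f-g)/\varepsilon,\qquad D_t=(P^f_t-P^g_t)/\varepsilon .$$
Choose $x^0\in[-1,1]^d$ with $|u_j(x^0)|=1$. The coordinates with $\rho<\infty$ evolve autonomously under both fields, so we discard the others. At most $(2s)^r$ coordinates have $\rho=r$, and therefore
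$$\sum_k2^{-p\rho(k)}\le2,\qquad\sum_{\rho(k)>r}2^{-p\rho(k)}\le2^{-r}. \tag{2}$$

Let $|y|_{[m]}=\max_k2^{-m\rho(k)}|y_k|$, so that $\langle x\rangle=1+|x|_{[1]}$. Since $\rho(l)\le\rho(k)+1$ for $l\in\mathrm{pa}(k)$, each $b\in\{f,g\}$ satisfies, for fixed $m,m'$,
$$|b(x)|_{[1]}\le C\langle x\rangle,\quad|\nabla b\,y|_{[m]}\le C|y|_{[m]},\quad|\nabla^2b[y,y']|_{[m+m']}\le C|y|_{[m]}|y'|_{[m']}.$$
Likewise, Lemma 1 gives
$$|u(x)|_{[p]}\le C\langle x\rangle^p,\qquad|\nabla u(x)y|_{[p+2]}\le C\langle x\rangle^p|y|_{[2]}. \tag{3}$$

Let $X_t=X^b_t(x)$ be the flow started at $x$, for $t\le\Lambda+3$. Gronwall's inequality, applied to the variational equations, gives the pathwise bounds
$$|\nabla X_ty-y|_{[m]}\le Ct|y|_{[m]},\qquad|\nabla^2X_t[y,y']|_{[m+m']}\le C|y|_{[m]}|y'|_{[m']}. \tag{4}$$
It also gives $|X_t-x|_{[1]}\le C(t\langle x\rangle+\sup_{r\le t}|W_r|_{[1]})$. By (2), the $m$-th moment of this supremum is at most $C_mt^{m/2}$ for $m\ge p$, and hence for all $m\ge1$. With the Markov property, we obtain
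$$\mathbb E\langle X_t\rangle^m\le C\langle x\rangle^m,\qquad\mathbb E|X_t-X_{t'}|_{[1]}^m\le C\langle x\rangle^m|t-t'|^{m/2}. \tag{5}$$

We use two classes of functions.

- $\psi$ is *$M$-regular* if $|\psi(x)|\le M\langle x\rangle^p$ and $|\nabla\psi(x)\cdot y|\le M\langle x\rangle^p|y|_{[2]}$.
- $\phi$ is *$M$-smooth* if $|\nabla\phi\cdot y|\le M|y|_{[p+2]}$ and $|\nabla^2\phi[y,y']|\le M|y|_{[p]}|y'|_{[2]}$.

By (4) and (5), $P^b_t$ preserves both classes up to a constant factor in $M$. By (5), an $M$-regular $\psi$ also satisfies $|P^b_t\psi(x)-P^b_{t'}\psi(x)|\le CM\langle x\rangle^{p+1}|t-t'|^{1/2}$. By (3), $u\cdot\nabla\phi$ is $CM$-regular when $\phi$ is $M$-smooth. Duhamel's formula
$$D_t\phi=\int_0^tP^f_{t-r}(u\cdot\nabla P^g_r\phi)\,dr \tag{6}$$
therefore shows that, for $M$-smooth $\phi$,
$$D_t\phi\text{ is }CM\text{-regular},\qquad|D_t\phi(x)-D_{t'}\phi(x)|\le CM\langle x\rangle^{p+1}|t-t'|^{1/2}. \tag{7}$$

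### A.3 Proof of Lemma 2

Put $v=D_\tau\pi_j$ and $\psi_r=u\cdot\nabla P^g_r\pi_j$. By (3) and (4), $u_j$ is $C$-regular and $|\psi_r-u_j|\le Cr\langle x\rangle^p$. So (6) gives
$$|\tau^{-1}P^f_tv(x^0)-u_j(x^0)|\le C(t+\tau)^{1/2}\qquad(t,\tau\le1).$$
Only times up to $2$ occur here, so $C$ does not depend on $\Lambda$. Hence there is $\tau_0\le1/4$, depending only on the architecture, with
$$|P^f_tv(x^0)|\ge\tau/2\qquad(t\le2\tau_0,\ \tau\le\tau_0). \tag{8}$$
For unbounded $\sigma$, this proves the lemma with $h=\tau_0$.

From now on, assume $|f_k|,|g_k|\le B$ with $B\ge1$. We show that $t\mapsto P^f_tv(x^0)$ is analytic with uniform bounds, so that by (8) it cannot be small throughout a later interval. The constants in Steps 1–4 depend only on the architecture and, where indicated, on $K$.

**Step 1: the heat semigroup at complex times.** Fix $y\in\mathbb R^d$. For $\alpha\in\{1,2\}$, let
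$$\mu_\alpha(dx)=\prod_k\tfrac\alpha2e^{-\alpha|x_k-y_k|}dx_k ,$$
and write $\|\cdot\|_\alpha$ for the norm of $L^2(\mu_\alpha)$. Let $H_z$ be the heat semigroup, with $|\arg z|<\pi/3$. Its kernel has Gaussian decay, so $H_z$ and $\partial_kH_z$ are holomorphic families of bounded operators on $L^2(\mu_\alpha)$. We claim that if $\chi$ depends on at most $n$ coordinates, then
$$\|H_z\chi\|_\alpha\le e^{2n|z|}\|\chi\|_\alpha,\qquad\sum_k\|\partial_kH_z\chi\|_\alpha\le2\sqrt{n/|z|}\,e^{2n|z|}\|\chi\|_\alpha. \tag{9}$$

By density, take $\chi$ smooth and compactly supported in those coordinates. Set $\chi_t=H_{tz/|z|}\chi$. Integration by parts gives
$$\tfrac d{dt}\|\chi_t\|_\alpha^2\le-\tfrac12\|\nabla\chi_t\|_\alpha^2+2\sqrt n\|\nabla\chi_t\|_\alpha\|\chi_t\|_\alpha\le-\tfrac14\|\nabla\chi_t\|_\alpha^2+4n\|\chi_t\|_\alpha^2 .$$
This proves the first bound, and also that $\int_0^te^{-4nr}\|\nabla\chi_r\|_\alpha^2dr\le4\|\chi\|_\alpha^2$. The integrand is non-increasing, by the same inequality applied to each $\partial_k\chi$. Hence $t\|\nabla\chi_t\|_\alpha^2\le4e^{4nt}\|\chi\|_\alpha^2$, and Cauchy–Schwarz gives the second bound.

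**Step 2: a cluster expansion.** Call a set $S\ni j$ a *cluster* if $\rho(k)<|S|$ for all $k\in S$. Both $\{j\}$ and the full set are clusters. If $S$ is a cluster and $k\in S$, then so is $S\cup\mathrm{pa}(k)$. For $K\ge1$, define
$$\|\chi\|_{K,\alpha}=\inf\sum_SK^{|S|}\|\chi_S\|_\alpha ,$$
where the infimum is over decompositions $\chi=\sum_S\chi_S$ in which $\chi_S$ depends only on the cluster $S$. For each $d$, this norm is equivalent to $\|\cdot\|_\alpha$.

For $b\in\{f,g\}$, let $\mathcal B=\sum_kb_k\partial_k$ and consider the series
$$P^b_z\chi=\sum_{m\ge0}z^m\int H_{z\theta_0}\mathcal BH_{z\theta_m}\cdots\mathcal BH_{z\theta_1}\chi\;d\theta_1\cdots d\theta_m. \tag{10}$$
The integral is over $\theta_i\ge0$ with $\theta_0=1-\theta_1-\dots-\theta_m\ge0$.

For real $z$ and continuous $\chi$ of polynomial growth, the series equals the semigroup. Indeed, it is the iterated Duhamel formula. The remainder tends to zero because, for fixed $d$ and bounded $t$, the operator $\mathcal BH_t$ has norm $O(t^{-1/2})$ in a polynomially weighted supremum norm.

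Let $\chi$ depend on the cluster $S$, and split each $\mathcal B$ in the $m$-th term into its summands. Every resulting piece depends on a cluster of size at most $n=|S|+2sm$. By (9), the sum of the integrated norms of the pieces is at most
$$e^{2n|z|}\big(2B\sqrt{n|z|}\big)^m\frac{\pi^{m/2}}{\Gamma(1+m/2)}\|\chi\|_\alpha\le e^{3n}\big(4B\sqrt{|z|}\big)^m\|\chi\|_\alpha\qquad(|z|\le1). \tag{11}$$
Here we evaluated the Dirichlet integral of $\prod_{i=1}^m\theta_i^{-1/2}$ and used $\Gamma(1+m/2)\ge\int_n^\infty t^{m/2}e^{-t}dt\ge n^{m/2}e^{-n}$.

Define $z_K$ by $4B(e^3K)^{2s}\sqrt{z_K}=1/2$. Multiply (11) by $K^n$ and sum over $m$. It follows that (10) is holomorphic in the sector $\{|z|<z_K,\ |\arg z|<\pi/3\}$, and that there
$$\|P^b_z\chi\|_{K,\alpha}\le2\|\chi\|_{e^3K,\alpha}. \tag{12}$$

**Step 3: expanding $v$.** Let $\chi$ depend on a cluster $S'\supset\mathrm{pa}(k)$. On these coordinates, $d\mu_2/d\mu_1=2^{|S'|}e^{-\sum_{l\in S'}|x_l-y_l|}$ and $|y_l|\le2^{|S'|}\langle y\rangle$. So Lemma 1 gives
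$$\|u_k\chi\|_2\le C2^{(p+1)|S'|}\langle y\rangle^p\|\chi\|_1 . \tag{13}$$

Apply $u\cdot\nabla$ to the $m$-th term of the expansion of $P^g_r(\pi_j-y_j)$, take norms, and integrate over $r\le\tau$. The result is an integral over $r_1+\dots+r_{m+1}\le\tau$ of the norms of the pieces of
$$(u\cdot\nabla)H_{r_{m+1}}\mathcal BH_{r_m}\cdots\mathcal BH_{r_1}(\pi_j-y_j).$$
Estimate it as in (11), with $m+1$ in place of $m$ and $\alpha=1$, using (13) for the last multiplication. Termwise differentiation is legitimate, since the same bounds make the series of gradients converge in $L^1(dr;L^2(\mu_1))$. As $\|\pi_j-y_j\|_1=\sqrt2$, summing over $m$ gives
$$\int_0^\tau\|\psi_r\|_{K,2}\,dr\le C_K\langle y\rangle^p\qquad(\tau<z_{2^{p+1}K}).$$
Use this with $e^6K$ in place of $K$. Then (6) and (12) yield
$$\|v\|_{e^3K,2}\le C_K\langle y\rangle^p\qquad(\tau<z_{2^{p+1}e^6K}). \tag{14}$$

**Step 4: pointwise bounds.** Let $\chi$ depend on a cluster $S$. Start the flow at $y$, and remove the drift of the coordinates in $S$ by Girsanov's theorem. Cauchy–Schwarz gives
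$$|P^f_{\tau_0}\chi(y)|\le e^{B^2\tau_0|S|/2}\big(\mathbb E|\chi(y+W_{\tau_0})|^2\big)^{1/2}.$$
In each coordinate, the density of $y+W_{\tau_0}$ relative to $\mu_2$ is at most $e^{2\tau_0}(2\pi\tau_0)^{-1/2}$. Hence there is a constant $K_0\ge1$ with $|P^f_{\tau_0}\chi(y)|\le\|\chi\|_{K_0,2}$ for every $\chi$.

Now set
$$h=\tfrac12\min\{\tau_0,\ z_{2^{p+1}e^6K_0}\},\qquad\tau_1=\tau_0+h/2 .$$
The disc $|z-h/2|<h/4$ lies in the sector of Step 2 for $K=K_0$. Apply (12) and (14) to $P^f_{\tau_0}P^f_zv(y)$. For every $y$ and every $\tau\le h$, we find that $t\mapsto P^f_tv(y)$ extends holomorphically to $|t-\tau_1|<h/4$, with modulus at most $C\langle y\rangle^p$.

**Step 5: continuation.** By Cauchy's estimates, the $m$-th Taylor coefficient at $\tau_1$ of this function is at most $C\langle y\rangle^p(4/h)^m$ in modulus. For $t\in[\tau_1,\Lambda+2]$, average the Taylor series over $y=X^f_{t-\tau_1}(x^0)$ and use (5). Then $Q(t)=P^f_tv(x^0)$ extends holomorphically to the complex $h/8$-neighbourhood of $[\tau_1,\Lambda+2]$, with a bound depending only on the architecture and $\Lambda$. By (8), $|Q(\tau_1)|\ge1/(2\Lambda)$.

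There is $c_0>0$ such that every function with these two properties satisfies
$$\max_{[\ell+1,\ell+2]}|Q|\ge2c_0\qquad\text{for all }\ell\in[0,\Lambda].$$
Otherwise, Montel's theorem would give a holomorphic limit that vanishes on an interval but not at $\tau_1$.

Thus $|\mathbb E\,P^f_\ell v(X^f_t(x^0))|\ge2c_0$ for some $t\in[1,2]$. Since $|P^f_\ell v(x)|\le C\langle x\rangle^p$, the event $\langle X^f_t(x^0)\rangle>R_0$ contributes at most $C/R_0$ to this expectation, by (5). Taking $R_0\ge C/c_0$ gives the required point $x^*$. ∎

### A.4 Proof of Lemma 3

The semigroup property gives the identity
$$P^f_\ell D_\tau\pi_j=D_{\ell+\tau}\pi_j-D_\ell(P^g_\tau\pi_j).$$
By Lemma 2, $|D_{t^*}\psi(x^*)|\ge c_0/2$ for one of the pairs $(t^*,\psi)=(\ell+\tau,\pi_j)$ and $(\ell,P^g_\tau\pi_j)$. In both cases $\psi$ is $C$-smooth. It remains to replace $\psi$ by a trigonometric polynomial.

Suppose a smooth $\chi$ with bounded derivatives satisfies
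$$|\nabla\chi(x)\cdot y|\le C|y|_{[p]}\ \text{ for all }x,\qquad|\nabla\chi(x)\cdot y|\le\eta|y|_{[p]}\ \text{ for }\langle x\rangle\le R. \tag{15}$$
The integrand of (6) for $D_{t^*}\chi(x^*)$ is $\mathbb E[\nabla\chi(Y')\cdot\nabla X^g_r(Y)u(Y)]$. Here $Y=X^f_{t^*-r}(x^*)$, and $Y'=X^g_r(Y)$ is driven by independent noise. Split according to whether $\langle Y'\rangle\le R$. Then (3)–(5) give $|D_{t^*}\chi(x^*)|\le C'(\eta+1/R)$. Fix $\eta\le1$ and $R$ so that this is at most $c_0/4$.

Let $M$ be a power of two. Define $\Pi(x)_k=M\sin(x_k/M)$ if $\rho(k)\le r_1$, and $\Pi(x)_k=0$ otherwise. The matrix $\nabla\Pi$ is diagonal with entries in $[-1,1]$, so $\psi-\psi\circ\Pi$ satisfies the first bound in (15). Smoothness of $\psi$ gives
$$|\nabla(\psi-\psi\circ\Pi)(x)\cdot y|\le C|y-\nabla\Pi(x)y|_{[p+2]}+C|x-\Pi(x)|_{[2]}|y|_{[p]} .$$
On $\langle x\rangle\le R$, the coordinates with $\rho>r_1$ contribute at most $CR2^{-r_1}|y|_{[p]}$. The contribution of the others tends to zero uniformly as $M\to\infty$. Choose $r_1$, and then $M$, so that the total is at most $\frac\eta2|y|_{[p]}$.

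The function $\psi\circ\Pi$ is $2\pi M$-periodic, depends on boundedly many coordinates, and has uniformly bounded first and second derivatives. So for a Fejér mean $\tilde\psi$ of a sufficiently large fixed order, $\chi=\psi-\tilde\psi$ satisfies (15). Hence $|D_{t^*}\tilde\psi(x^*)|\ge c_0/4$.

Apart from a constant, which $D_{t^*}$ annihilates, $\tilde\psi$ is a combination of boundedly many members of some fixed $\Phi_{q_1}$, with bounded coefficients. One of these members satisfies the claim. ∎

### A.5 Proof of Theorem 1

We first show that the process visits a neighbourhood of $x^*$.

**Lemma 4.** *For every $R_1\ge1$ there is $R\ge R_1$, and then for every $\eta>0$ there is $c_2>0$, with the following property. If $\langle y\rangle,\langle x^*\rangle\le R_1$, then with probability at least $c_2$,*
$$X^f_1(y)\in U:=\{x:\langle x\rangle\le R,\ |x-x^*|_{[2]}\le\eta\}.$$

*Proof.* Put $y_t=y+t(x^*-y)$ and $\xi_t=y_t-y-\int_0^tf(y_r)dr$, so that $|\dot\xi_t|_{[1]}\le CR_1$. Gronwall's inequality gives
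$$|X^f_1(y)-x^*|_{[m]}\le C\sup_{t\le1}|W_t-\xi_t|_{[m]}\qquad(m=1,2).$$
Consider the event that $\sup_t|W^k_t-\xi^k_t|\le2^{-r}$ when $\rho(k)\le r$, and $\sup_t|W^k_t|\le2^{\rho(k)}$ otherwise. On this event the right side is at most $CR_1$ for $m=1$, and at most $CR_12^{-r}$ for $m=2$. This fixes $R$, and then $r$ in terms of $\eta$.

By independence and the Cameron–Martin formula, the event has probability at least
$$c(r,R_1)\prod_{i\ge1}\mathbb P\Big(\sup_{t\le1}|W^1_t|\le2^i\Big)^{(2s)^i}>0. \qquad ∎$$

**Step 1: good events.** Condition on the observation times. The level $q$ is a constant, fixed in Step 2. Write $L=L_q$, so that $L\le C\log(d/\delta)$.

For a cell $J\in\mathcal J_q$ with $m=N(J)\ge1$, put $w=m/L$. Let $\bar x$ denote $x$ with each coordinate clipped to $[-w^{1/p},w^{1/p}]$. Let $(e_i)$ stand for either of the sequences $(a_i)$ and $(a_i-1)$. Each of the following four events has probability at least $1-\delta/4$.

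*(E1) The field $f$ is accepted.* The summands of $\mathcal R_{J,A,\phi}(f)$ are martingale differences, each confined to a predictable interval of length two. By Azuma–Hoeffding, a test at level $q'$ fails with probability at most $2e^{-L_{q'}}$. These probabilities sum to $\delta/4$.

*(E2) For all $J\in\mathcal J_q$ and $A\in\mathcal A_q$,*
$$\sum_i\mathbf 1_A(X_{a_i})\ge\sum_iP^f_1\mathbf 1_A(X_{a_i-1})-\sqrt{mL}.$$
Since $a_{i+1}-1\ge a_i$, Azuma–Hoeffding bounds each failure probability by $e^{-2L}$.

*(E3) For all $J\in\mathcal J_q$, all $k$ and both sequences,*
$$\sum_i|\bar X^k_{e_i}|^p\le C_2m,\qquad\text{and hence}\qquad\#\{i:X^k_{e_i}\ne\bar X^k_{e_i}\}\le C_2L. \tag{16}$$
The constant $C_2$ depends only on $\kappa$ and $p$. To prove this, let $Z_i=V_k(X_{e_i})$, $\gamma=1-e^{-\kappa}$ and $e_{m+1}=e_m+1$. Assumption 2 gives
$$\mathbb E[w+Z_{i+1}\mid X_t,\,t\le e_i]\le(w+Z_i)\exp\frac{\kappa^{-1}-\gamma Z_i}{w+Z_i}\le(w+Z_i)\exp\frac{\kappa^{-1}-\frac\gamma2\min(Z_i,w)}w .$$
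Iterating,
$$\mathbb E\exp\Big(\frac1w\sum_{i\le m}\big[\tfrac\gamma2\min(Z_i,w)-\kappa^{-1}\big]\Big)\le1+\frac{\mathbb EZ_1}w\le e^{2/(\kappa w)}.$$
So $\frac\gamma2\sum_i\min(Z_i,w)\le(m+2)/\kappa+m$, except with probability $e^{-L}$. Now use $|\bar x_k|^p\le C\min(V_k(x),w)$ and a union bound over $2d|\mathcal J_q|\le2|\mathcal T_q|$ choices.

*(E4) If $\sigma$ is unbounded, then $X_{e_i}=\bar X_{e_i}$ for all $i$, both sequences, and every cell with $m\ge N_\Lambda/|\mathcal J_q|$.* For one cell, Markov's inequality bounds the failure probability by $4\kappa^{-1}dwLe^{-\kappa w^{1/p}}$. The extra hypothesis of the theorem makes $w/L^p$ as large a constant as we wish, so this is at most $de^{-L}$. Sum over the cells.

These events do not involve $g$, and the rest of the proof is deterministic on their intersection.

**Step 2: constants.** We make the following choices in order.

1. Take $c_1,q_1,r_1,R_0$ from Lemmas 2 and 3. The functions $\phi$ of Lemma 3 are $C$-smooth, so (7) applies to them. In particular, $|D_t\phi(x)|\le C'\langle x\rangle^p$. Put $C_3=2^pC'+c_1/2$.
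2. Take $R_1\ge R_0$ with $(R_1-1)^p\ge4C_2$, and take $R$ from Lemma 4.
3. By (7), take $\eta\le1$ such that $|D_t\phi(x)-D_{t^*}\phi(x^*)|\le c_1/2$ whenever $|t-t^*|\le\eta$ and
$$x\in U':=\{x:\langle x\rangle\le R+1,\ |x-x^*|_{[2]}\le2\eta\}.$$
Take $c_2$ from Lemma 4.
4. Take $r\ge r_1$ with $\eta2^r\ge R$ and $C_2C_32^{-r}\le c_1c_2/16$.
5. Take $q>\max\{q_1,\Lambda,R2^r,(2s)^{r+1}\}$ with $2^{-q}\le\eta/2$.

All of these depend only on the architecture, $\kappa$ and $\Lambda$.

**Step 3: the test.** Let $g\ne f$ be accepted, and let $I,I'$ attain $N_\Lambda\ge1$. By pigeonhole, there are $\ell\in I$ and $\ell+\tau\in I'$ whose cells both have count $N(\cdot)\ge N_\Lambda/|\mathcal J_q|$. Apply Lemma 3, let $J$ be the cell containing $t^*$, and write $m=N(J)$ and $w=m/L$.

We may assume that $D_{t^*}\phi(x^*)\ge c_1$, the other sign being symmetric. Our aim is the bound $\varepsilon\le Cw^{-1/2}$. Since $\varepsilon$ is bounded, we may assume that $w$ exceeds any given constant. In particular, $w^{1/p}>q$.

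The sets $U$ and $U'$ are products of intervals, and each side of $U'$ contains the $\eta$-neighbourhood of the corresponding side of $U$. Choose $A\in\mathcal A_q$ that constrains exactly the coordinates with $\rho\le r$, with each side containing the $\eta/2$-neighbourhood of the side of $U$ and contained in the side of $U'$. Then $\mathbf 1_A(x)=\mathbf 1_A(\bar x)$. There is also a $(2/\eta)$-Lipschitz function $\chi$ of these coordinates with $\mathbf 1_U\le\chi\le\mathbf 1_A$.

Put $\omega(x)=\sum_{\rho(k)>r}2^{-p\rho(k)}|x_k|^p$. If $x\in A\setminus U'$, then some $k$ with $\rho(k)>r$ has $|x_k|>R2^{\rho(k)}$, because $\eta2^r\ge R$ and $\langle x^*\rangle\le R$. The maximum defining $|x|_{[1]}$ is then attained at such a coordinate, so $\omega(x)\ge\max\{1,2^{-p}\langle x\rangle^p\}$. Consequently,
$$\mathbf 1_A(x)D_t\phi(x)\ge\tfrac{c_1}2\mathbf 1_A(x)-C_3\omega(x)\qquad\text{for all }x\text{ and all }t\in J. \tag{17}$$

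**Step 4: the cost of clipping.** For $\zeta\in\{\phi,\chi\}$ and $b\in\{f,g\}$, we claim that
$$\sum_i\sup_{t\le\Lambda+1}|P^b_t\zeta(X_{e_i})-P^b_t\zeta(\bar X_{e_i})|\le CL. \tag{18}$$
For unbounded $\sigma$, the sum vanishes by (E4). For bounded $\sigma$, use the metric
$$\mathsf d(x,x')=\max_k2^{-p\rho(k)}\min(|x_k-x_k'|,1).$$
The drift is bounded and Lipschitz, so $|b(x)-b(x')|_{[p]}\le C\mathsf d(x,x')$. Gronwall's inequality then gives $\mathsf d(X^b_t(x),X^b_t(x'))\le C\mathsf d(x,x')$. The function $\zeta$ is $C$-Lipschitz for $\mathsf d$. Finally, (2) and (16) give $\sum_i\mathsf d(X_{e_i},\bar X_{e_i})\le2C_2L$. This proves (18).

**Step 5: conclusion.** By (2) and (16), $\sum_i|\bar X_{a_i-1}|_{[1]}^p\le2C_2m$. So at least half of the indices have $\langle\bar X_{a_i-1}\rangle\le R_1$. Combining (E2), (18) for $\chi$, and Lemma 4, we get for large $w$
$$\sum_i\mathbf 1_A(X_{a_i})\ge c_2m/2-CL-\sqrt{mL}\ge c_2m/4 .$$
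By (2) and (16), we also have $\sum_i\omega(\bar X_{a_i})\le C_22^{-r}m$. Hence (17), and (18) for $\phi$, give
$$\mathcal R_{J,A,\phi}(g)-\mathcal R_{J,A,\phi}(f)\ \ge\ \varepsilon\sum_i\mathbf 1_A(\bar X_{a_i})D_{a_i'-a_i}\phi(\bar X_{a_i})-CL\ \ge\ \frac{c_1c_2}{16}\,\varepsilon m-CL .$$
Both fields are accepted, so the left side is at most $2\sqrt{2mL}$. Therefore
$$\varepsilon\le Cw^{-1/2}\le C\sqrt{\log(d/\delta)/N_\Lambda},$$
which is part 1.

Since $f$ is accepted, $\hat G\subset G(f)$. By Lemma 1, an edge of $f$ that is missing from an accepted $g$ has strength at most $C\|f-g\|$. Enlarging the constant gives part 2. ∎

### A.6 Proof of Theorem 2

**The models.** For $0\le\theta\le1/2$, consider the planar drift
$$b^\theta(x)=(-\tanh x_1+\theta\tanh x_2,\ -\tanh x_2-\theta\tanh x_1).$$
The density $\mu=\frac14\operatorname{sech}^2x_1\operatorname{sech}^2x_2$ is invariant for $\theta=0$. It is invariant for every $\theta$, because $\mu\cdot(\tanh x_2,-\tanh x_1)$ has zero divergence.

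In model $0$, all coordinates have drift $-\tanh x_k$. In model $i\le\lfloor d/2\rfloor$, the pair $(2i-1,2i)$ has drift $b^\theta$ instead. All models start from their common invariant product law.

We have $\operatorname{sign}(x_k)f_k\le-0.4$ for $|x_k|\ge2$, so Assumption 2 holds with an absolute $\kappa_0$. With $\theta=\beta/\|\operatorname{sech}^2\|_{L^2}$, all edges have strength at least $\beta$.

**Information in one gap.** Let $m^\theta_t(x)=\|P^\theta_t(x,\cdot)-\mu\|_{L^1}$. We use Harris' theorem in the following form (Hairer and Mattingly, 2011). Suppose that $PV\le\gamma V+K$ with $\gamma<1$, and that $P$ has a common minorant on a sufficiently large sublevel set of $V$. Then $\|P^n(x,\cdot)-\mu\|_{L^1}\le C(1+V(x))e^{-cn}$, with constants depending only on these data.

For $P^\theta_1$ and $V=V_1+V_2$, the hypotheses hold uniformly in $\theta$. The minorant comes from the Gaussian lower bound on transition densities with bounded drift (Aronson, 1968). Since $m^\theta_t\le2$, it follows that $\|m^\theta_t\|_{L^2(\mu)}\le Ce^{-ct}$.

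Let $Z_t$ be the Girsanov density of the planar model $\theta$ relative to model $0$. The Burkholder–Davis–Gundy inequality gives, uniformly in the starting point,
$$\|Z_t-1\|_{L^4}\le\zeta_t:=C\theta\sqrt t\,e^{C\theta^2t}.$$

Put $t=\Delta/2$ and $E=P^\theta_t-P^0_t$, and let $\Pi$ be the kernel $\Pi(x,\cdot)=\mu$. Since $\Pi E=E\Pi=0$,
$$P^\theta_\Delta-P^0_\Delta=(P^\theta_t-\Pi)E+E(P^0_t-\Pi).$$
Started from $x$, the two terms have $L^1$ norms at most $m^\theta_t(x)\zeta_t$ and $\mathbb E^0_x[|Z_t-1|\,m^0_t(X_t)]$. So the likelihood ratio $Y=\mathbb E^0[Z_\Delta\mid X_0,X_\Delta]$ satisfies
$$\mathbb E^0|Y-1|\le C\zeta_\Delta e^{-c\Delta},\qquad\mathbb E^0(Y-1)^4\le\zeta_\Delta^4 .$$
By Hölder's inequality, for $\theta$ below an absolute constant,
$$\mathbb E^0[Y\log Y]\le\mathbb E^0(Y-1)^2\le(\mathbb E^0|Y-1|)^{2/3}(\mathbb E^0(Y-1)^4)^{1/3}\le C\theta^2\Delta e^{-c'\Delta}.$$

**Testing.** Let $\mathbb P_i$ be the law of the data in model $i$. The observation times and the first observation have the same law in all models. By stationarity and the chain rule,
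$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le C\beta^2\,\mathbb E\sum_{l<n}\Delta_le^{-c'\Delta_l}.$$
The graphs of the models are distinct. So for some $i$, the estimator returns the graph of model $i$ with $\mathbb P_0$-probability at most $\delta/\lfloor d/2\rfloor$, and with $\mathbb P_i$-probability at least $1-\delta$. By data processing,
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge\tfrac34\log(\lfloor d/2\rfloor/\delta)-\log2\ge\tfrac18\log(d/\delta). \qquad ∎$$

### A.7 Proofs of the corollaries

**Corollary 1.** The group generated by the support of the gap law is either dense or equal to $a\mathbb Z$ with $a<h$. Hence there are non-empty finite sums $\ell,\ell'$ of support points with $0<\ell'-\ell<h$. Small neighbourhoods $I,I'$ of these two numbers are admissible in Definition 3 for some $\Lambda$.

Divide the gaps into blocks of a sufficiently large fixed length. With positive probability, a block begins with a run of total length at least one, followed by a run of total length in $I$. Each such block contributes a pair to $N(I)$, and the blocks are independent. The same holds for $I'$. Chernoff's bound gives $N_\Lambda\ge cn$ with probability at least $1-2e^{-cn}$, and Theorem 1 applies.

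Necessity follows from Theorem 2, because $\Delta e^{-c\Delta}$ is bounded. ∎

**Corollary 2.** Take $\Lambda=2/h$, $I=\{0\}$ and $I'=[h/2,h]$. Since $N(\{0\})\ge N(I')$, we have $N_\Lambda\ge N(I')$.

For each odd integer $a\le T-1$, consider the event that both $(a,a+h/4]$ and $(a+3h/4,a+h]$ contain an observation. Given the past up to time $a$, it has probability at least $(1-e^{-\lambda h/4})^2\ge c\min(1,\lambda^2)$. Each such event contributes a pair to $N(I')$. So $N_\Lambda$ stochastically dominates a binomial variable with mean of order $T\min(1,\lambda^2)$. Chernoff's bound and Theorem 1 give sufficiency.

For Poisson sampling,
$$\mathbb E\sum_i\Delta_ie^{-c\Delta_i}\le\lambda T\int_0^\infty te^{-ct}\lambda e^{-\lambda t}dt=\frac{T\lambda^2}{(\lambda+c)^2}\le CT\min(1,\lambda^2),$$
so Theorem 2 gives necessity. ∎
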